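# A Short Proof of the Fourier Learning Guarantee for Performance Prediction, with a Corrected Stopping Test

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Guo, Blais and Czarnecki learn a performance function $f:\{0,1\}^n\to[-1,1]$ from uniform random samples by thresholding its empirical Fourier coefficients. Their analysis passes through three auxiliary functions, a lemma of Kushilevitz and Mansour, and a separate validation stage. We replace all of these by one two-sided inequality about a single coefficient. When summed, it bounds the error by a number computed from the training sample, and it shows that this number is small if $f$ is close to sparse. We obtain their accuracy and confidence with their threshold and training sample size. We make two changes to the printed algorithm: coefficients are thresholded in absolute value, and the computed number replaces the validation test. Examples show that both printed rules need correction.**

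## I. Introduction

A software system with $n$ binary options has $2^n$ configurations, usually too many to measure. Zhang, Guo, Blais and Czarnecki [12] regard its normalized performance as a function $f:\{0,1\}^n\to[-1,1]$ and learn the large Fourier coefficients of $f$ from uniform random samples.

Their main result [12, Section III] has two parts. First, suppose $f$ is within mean square error $d$ of a function with at most $t$ nonzero coefficients, where $t>30$. Then

$$\frac{32t^2}{d^2}\big((n+1)\log 2+\log(1/\delta)\big)$$

samples give an estimate with error at most $4d/3$, with probability $1-\delta$. Second, by increasing $t$ until a test succeeds, a learner reaches any requested error with probability $1-\delta$, without knowing anything about the sparsity of $f$.

The two parts are proved there by separate arguments on separate samples. The same is true of the shortest proof we can assemble from standard results. We show that one argument on one sample gives both. The idea is to bound the error by the estimated energy of $f$ minus a cautious estimate of the energy already explained.

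This paper provides:

- A self-contained proof of both parts, with the original constants, for the algorithm with two-sided thresholding and a new stopping test.
- As a by-product, a sample bound for that algorithm that is linear in the sparsity, where the bound in [12] is quadratic.
- Examples showing that the printed thresholding rule and stopping test cannot be kept unchanged.

Section II fixes notation, and Section III contains the whole proof. Section IV compares it with the alternatives and gives the examples. Section V credits earlier work.

## II. Problem Formalization

### A. Fourier Transform

Let $E$ denote the average over $\{0,1\}^n$. For $z\in\{0,1\}^n$, put $\chi_z(x)=(-1)^{\sum_i z_ix_i}$ and $\hat f(z)=E(f\chi_z)$. The characters $\chi_z$ form an orthonormal basis, which gives Parseval's identity:

$$E(f^2)=\sum_z\hat f(z)^2,\qquad dist(f,g):=E\big((f-g)^2\big)=\sum_z\big(\hat f(z)-\hat g(z)\big)^2. \tag{1}$$

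A function is *$s$-sparse* if it has at most $s$ nonzero coefficients. We call $f$ *$d$-close* to $g$ if $dist(f,g)\le d$. Logarithms are natural, and $u_+=\max\{u,0\}$.

### B. The Learning Problem

Fix $f:\{0,1\}^n\to[-1,1]$, a target error $\gamma>0$, and $\delta\in(0,1)$. The learner must return a function $h$ such that $dist(f,h)\le\gamma$ with probability at least $1-\delta$. It measures $f$ at independent uniform points $X_1,X_2,\dots$. As in [12], it measures all of $f$ if the required sample size exceeds $2^n$. We write

$$E_m(\varphi)=\frac1m\sum_{i=1}^m\varphi(X_i),\qquad d=\frac{3\gamma}{4},\qquad L=\log\frac{2^{n+1}}{\delta}.$$

## III. The Fourier Learning Algorithm

### A. Overview

A round with parameter $t>0$ uses the threshold and sample size of [12, Section III-D]:

$$\tau=\frac{3d}{4t},\qquad m=\left\lceil\frac{32t^2L}{d^2}\right\rceil=\left\lceil\frac{18L}{\tau^2}\right\rceil. \tag{2}$$

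Its estimate $h$ is given by

$$a_z=E_m(f\chi_z),\qquad \hat h(z)=\begin{cases}a_z&\text{if }|a_z|\ge\tau,\\0&\text{otherwise.}\end{cases} \tag{3}$$

From the same points it computes

$$w_z=|a_z|\,(|a_z|-\tau)_+,\qquad R=E_m(f^2)+\frac\tau2-\sum_z w_z. \tag{4}$$

**Algorithm 1** Fourier learning without validation

*Input:* $n,\gamma,\delta$, a starting value $t_0>0$ (default 1), and a factor $inc>1$ (default 2).

For $t=t_0,\ inc\cdot t_0,\ inc^2\cdot t_0,\dots$:

1. Compute $\tau$ and $m$ by (2). If $m>2^n$, measure all of $f$ and return it.
2. Extend the sample to $X_1,\dots,X_m$, and compute $h$ and $R$ by (3) and (4).
3. If $R\le\gamma$, return $h$.

### B. Learning Fourier Coefficients

We need one probabilistic fact, and we include its textbook proof [2].

**Theorem III.1** (Hoeffding [6])**.** *For $\varphi:\{0,1\}^n\to[-1,1]$ and $\epsilon>0$,*

$$\Pr\big[\,|E_m(\varphi)-E(\varphi)|>\epsilon\,\big]\le2e^{-m\epsilon^2/2}.$$

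*Proof.* Let $\psi(\lambda)=\log E\big(e^{\lambda(\varphi-E\varphi)}\big)$, so that $\psi(0)=\psi'(0)=0$. The derivative $\psi''(\lambda)$ is the variance of $\varphi$ under weights proportional to $e^{\lambda\varphi}$, so it is at most 1. Hence $\psi(\epsilon)\le\epsilon^2/2$. Markov's inequality bounds the upper tail by $e^{m\psi(\epsilon)-m\epsilon^2}\le e^{-m\epsilon^2/2}$. For the lower tail, use $-\varphi$. ∎

A union bound over the $2^n$ functions $f\chi_z$ shows that $m\ge 2L/\epsilon^2$ samples estimate all coefficients within $\epsilon$, except with probability at most $2^{n+1}e^{-L}=\delta$. This recovers [12, Theorem III.2].

We add one function, $f^2$, to the list. Let $G_m$ be the event that $|E_m(\varphi)-E(\varphi)|\le2\sqrt{L/m}$ for all $2^n+1$ functions $\varphi$ on the list. Then

$$\Pr[G_m\text{ fails}]\le2^{n+1}\cdot2e^{-2L}\le\delta/2^n. \tag{5}$$

By (2), $2\sqrt{L/m}\le\tau/2$. So on $G_m$, every empirical average in (3) and (4) is within $\tau/2$ of its mean.

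### C. Error Analysis

Fix $t$ and assume $G_m$. The next two steps are deterministic.

**Step 1: One coefficient.** Fix $z$, and write $c=\hat f(z)$, $a=a_z$, $b=\hat h(z)$ and $w=w_z$. Using only $|a-c|\le\tau/2$, we show that

$$(c-b)^2\ \le\ c^2-w\ \le\ \min\{c^2,\ 2\tau|c|\}. \tag{6}$$

If $|a|<\tau$, then $b=w=0$ and the left inequality is an equality. Otherwise $b=a$, and

$$(c-a)^2=c^2-a^2+2a(a-c)\le c^2-a^2+\tau|a|=c^2-w.$$

If $|c|\le2\tau$, the right inequality says only that $w\ge0$. Otherwise, since $|a|\ge|c|-\tau/2$,

$$w\ge\big(|c|-\tfrac{\tau}{2}\big)\big(|c|-\tfrac{3\tau}{2}\big)\ge c^2-2\tau|c|.$$

**Step 2: Sum over $z$.** By (1), the left terms of (6) sum to $dist(f,h)$. The middle terms sum to $E(f^2)-\sum_zw_z$, which lies between $R-\tau$ and $R$. Thus, for every $f$,

$$dist(f,h)\le R. \tag{7}$$

Now suppose $f$ is $d$-close to an $s$-sparse function with Fourier support $T$. Then $\sum_{z\notin T}\hat f(z)^2\le d$ by (1). Also $\sum_{z\in T}|\hat f(z)|\le\sqrt s$, by Cauchy–Schwarz and $E(f^2)\le1$. Using the first entry of the minimum in (6) outside $T$ and the second inside $T$, we get

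$$R\le d+(2\sqrt s+1)\,\tau. \tag{8}$$

By (2), the right side is at most $4d/3=\gamma$ as soon as

$$t\ \ge\ t^*(s):=\tfrac94\,(2\sqrt s+1).$$

The ratio $t^*(s)/s$ is decreasing and equals $0.99$ at $s=25$. Hence $t^*(s)\le s$ for all $s\ge25$.

The guarantee now follows.

**Theorem III.2** (Main theorem)**.** *Let $f:\{0,1\}^n\to[-1,1]$, $\gamma>0$, $\delta\in(0,1)$ and $d=3\gamma/4$.*

1. *Suppose $t\ge25$ and $f$ is $d$-close to a $t$-sparse function. With probability at least $1-\delta$, the estimate defined by (2) and (3) satisfies $dist(f,h)\le4d/3$.*
2. *For any $t_0>0$ and $inc>1$, the following hold together with probability at least $1-\delta$. Algorithm 1 returns an $h$ with $dist(f,h)\le\gamma$. For every $s$ such that $f$ is $d$-close to an $s$-sparse function, it stops no later than the first round with $t\ge t^*(s)$.*

*Proof.* For part 1, $G_m$ has probability at least $1-\delta$ by (5). On this event, apply (7) and (8) with $s=t$.

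For part 2, (5) shows that $G_1,\dots,G_{2^n}$ all hold with probability at least $1-\delta$. Assume they do. A round with $m>2^n$ returns $f$ itself. In any other round, (7) shows that a returned $h$ has error at most $\gamma$, and (8) shows that $h$ is returned if $t\ge t^*(s)$. ∎

*Sample complexity.* In part 2, the last round has $t\le\max\{t_0,\ inc\cdot t^*(s)\}$. The total number of configurations measured is at most that round's $m$. For the default parameters, $s\ge1$ and $\gamma\le1$, this is

$$O\big(s\,(n+\log(1/\delta))/\gamma^2\big).$$

*The intermediate bound of [12].* On the way to $4d/3$, Zhang et al. state the bound $d+O(d^2/t)$. We did not need it, but it is also immediate. Let $f$ be $d$-close to a $t$-sparse function, for any $t$, and assume $G_m$. Outside $T$, use $(c-b)^2\le c^2$ from (6). Inside $T$, use $|c-b|\le|c-a|+|a-b|\le3\tau/2$. This gives

$$dist(f,h)\le d+\frac{9t\tau^2}{4}=d+\frac{81d^2}{64t}. \tag{9}$$

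## IV. Discussion

Nothing in this section is used in the proof.

### A. Comparative Analysis

*1) The original proof.* The analysis in [12] truncates $f$ to a function $g$, thresholds $g$ to $h_1$, and perturbs $h_1$ to $h_2$. It bounds $dist(f,h_1)$ by a lemma from [8], compares $h$ with $h_2$, and applies the triangle inequality. It then estimates $dist(f,h)$ on a second sample. We know of no other published proof of this guarantee.

*2) A proof from standard results.* A stronger benchmark combines the usual analysis of hard thresholding [4], [5], [9] with a correctly calibrated validation test. The thresholding analysis is a case split comparable to Step 1, and it yields (9). Its bound involves unknown coefficients, however, so it cannot tell the learner when to stop.

The test therefore needs its own proof. One clips $h$ to make the loss bounded, conditions on the training sample, and applies concentration again on fresh points. One then chooses an acceptance level with a margin on each side, and divides the failure probability between the two samples and among the rounds.

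*3) The present proof.* Placing $c^2-w$ in the middle of the thresholding inequality removes that second argument. The price is one more function in the union bound and one use of Cauchy–Schwarz. Concentration is applied only to a list of functions fixed before any sample is drawn.

TABLE I. Ingredients of the Three Proofs

| | Original [12] | Standard results | This paper |
|---|---|---|---|
| Approximation argument | Three auxiliary functions and [8] | Coefficientwise | Coefficientwise |
| Independent samples per round | Two | Two | One |
| Concentration for a data-dependent loss | Yes | Yes | No |
| Separate analysis of the stopping test | Yes | Yes | No |

### B. Why the Printed Algorithm Needs Correction

*1) Thresholding.* Line 17 of [12, Algorithm 1] discards every estimate below $\tau$, including large negative ones. For the 1-sparse function $f=-1$, the resulting estimate has error at least 1. The absolute value in (3) is surely what was intended.

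*2) Stopping.* The printed test accepts $h$ if its mean square error on $m_2$ fresh points is at most $d$. The number $m_2$ depends only on $\gamma$ and $\delta$, whereas the number of rounds can grow with $n$. False acceptances can therefore accumulate.

To see this, take $\gamma=1/4$, any $\delta$, the default parameters, and

$$f(x)=x_1\cdot(-1)^{x_2x_3+x_4x_5+\dots+x_{n-1}x_n},\qquad n\text{ odd}.$$

This is a product of $(n+1)/2$ functions of disjoint variables, each having all its coefficients equal to $\pm1/2$. Hence $|\hat f(z)|=2^{-(n+1)/2}$ for all $z$, and $dist(f,0)=1/2>\gamma$.

Fix $J$, and draw the samples for the first $J$ rounds in advance. For large $n$, none of these rounds measures all of $f$, and each has $|\hat f(z)|<\tau/2$ for all $z$. Their training samples have size at least $18L/\tau^2$. By (5), they all produce $h=0$, except with probability at most $J2^{-n}$. This holds with or without the absolute value in (3).

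In each round, independently and with probability $2^{-m_2}$, all validation points have $x_1=0$. The test then accepts $h=0$. So the printed algorithm fails with probability at least

$$1-(1-2^{-m_2})^J-J2^{-n}.$$

Taking $J$ large and then $n$ large brings this arbitrarily close to 1. The example concerns the general guarantee and does not bear on the experiments in [12].

### C. Scope

Like the analysis in [12], ours assumes a bounded function on the whole cube and independent uniform samples. It counts measurements, and the algorithm still computes all $2^n$ empirical coefficients. The coefficient estimate in Section III-B is the standard one. Our simplification concerns everything that follows it.

The abstract of [12] also describes the sample size as minimal up to a constant, although that paper states no lower bound. For fixed sparsity, $\delta$ and $\gamma<1/2$, the dependence on $n$ is indeed optimal, by a standard count. Distinct characters are $\sqrt2$ apart in $L^2$ norm, so no output is $\gamma$-close to two of them. With its random choices fixed, a learner making at most $m$ measurements has at most $2^m$ outputs on these $2^n$ targets. Success with probability $1-\delta$ on each target thus requires $2^m\ge(1-\delta)2^n$. We claim no optimality in the other parameters.

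## V. Related Work

The estimator, its parameters and the guarantee are due to Zhang et al. [12], who build on Kushilevitz and Mansour [8].

Coefficientwise analysis of thresholding goes back to Donoho and Johnstone [4]. Rigollet [9, Chapter 2] presents it on the event that all coefficient errors are small, and Eskenazis and Ivanisvili [5] use it on the Boolean cube. Bound (9), and the linear dependence on sparsity when the sparsity is known, are instances of this standard argument.

Each half of (6) has a close precedent for soft thresholding. Alquier [1, Theorem 2.3] gives an observable lower bound on the error removed by each selected feature, which is the role of $w_z$ here. Koltchinskii, Lounici and Tsybakov [7, Theorem 1] study the minimizer of a penalized criterion that, in our setting, reads

$$E(g^2)-2E_m(fg)+\tau\sum_z|\hat g(z)|.$$

They bound its error by $dist(f,g)+2\tau\sum_z|\hat g(z)|$ for every $g$. Our $R$ is this criterion evaluated at $h$, plus $E_m(f^2)+\tau/2$, and (8) is a counterpart of their bound.

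Yaroslavtsev and Zhou [11] estimate the distance to sparsity through the energy of the largest coefficients, using chosen queries. Ward [10] and Carpentier et al. [3] certify reconstruction error with separate measurements.

Our contribution is to join the two bounds in (6), for the hard-threshold estimator of [12], so that a single summation proves accuracy, justifies the stopping test, and bounds the stopping time. We have not seen this proof elsewhere.

## VI. Conclusion

For a bounded function sampled uniformly, the training sample certifies the error of the thresholded estimate once the average of $f^2$ is recorded along with the coefficients. With this certificate as the stopping test, the Fourier learning guarantee follows from Hoeffding's inequality, Parseval's identity and the elementary inequality (6).

## References

[1] P. Alquier. Iterative feature selection in least square regression estimation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44(1):47–88, 2008.

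[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] A. Carpentier, J. Eisert, D. Gross, and R. Nickl. Uncertainty quantification for matrix compressed sensing and quantum tomography problems. arXiv:1504.03234, 2015.

[4] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

[5] A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. arXiv:2109.10162, 2021.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5):2302–2329, 2011.

[8] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

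[9] P. Rigollet. *High Dimensional Statistics*. Lecture notes for MIT course 18.S997, 2015.

[10] R. Ward. Compressed sensing with cross validation. arXiv:0803.1845, 2008.

[11] G. Yaroslavtsev and S. Zhou. Fast Fourier sparsity testing. arXiv:1910.05686, 2019.

[12] Y. Zhang, J. Guo, E. Blais, and K. Czarnecki. Performance prediction of configurable software systems by Fourier learning. In *Proceedings of the 30th IEEE/ACM International Conference on Automated Software Engineering (ASE)*, 2015.
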